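# Near-Optimal Budgets of Nested Simulation for Dynamic Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A critic trained with a scoring function estimates a dynamic risk measure from full episodes, but the number it reports carries no guarantee. Nested simulation gives a guarantee at the price of many inner transitions. We determine how many inner transitions are still needed once a critic is available. We assume a fixed horizon, bounded costs, a spectrum with finite support, and either finitely many actions or a fixed policy. There are three results. (i) One procedure is $\varepsilon$-accurate with high probability for every environment and every critic, using $O(\varepsilon^{-2})$ full episodes. Under density and action-gap conditions it draws only $\tilde O(\varepsilon^{-1}+\kappa^2\varepsilon^{-2})$ inner transitions, where $\kappa$ is the unknown uniform error of the critic. (ii) With continuous states and at least two periods, no procedure with the same guarantee improves either term by more than logarithmic factors in the worst case, however many episodes it receives. (iii) For a fixed policy, under density bounds and Hölder smoothness in the current state, we find the minimax error with $n$ episodes and $r\le n$ inner transitions, up to factors $n^{o(1)}$.

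## 1. Introduction

In risk-sensitive reinforcement learning (RL), time consistency is usually obtained by applying a risk measure recursively, one period at a time [23]. The resulting criterion is hard to measure. An expected cost can be checked by averaging fresh episodes, whereas a dynamic risk depends nonlinearly on the conditional law at every state.

Two approaches are in use. The *nested approach* [8, 27] returns to visited states and draws additional *inner transitions* from them. These are often the scarce resource, since each requires the system to be put back in an earlier state. The *elicitable approach* of Coache, Jaimungal and Cartea [9] avoids them. It trains a critic on full episodes, using the joint scoring functions of Fissler and Ziegel [12] for quantiles and spectral risk. The theory in [9] concerns the existence of accurate networks. It does not bound the error of the network that training returns. This leaves open how much nested simulation a critic can replace when the answer has to be right.

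The cost of nested simulation alone is well studied [15, 6, 14]. Multilevel methods reach accuracy $\varepsilon$ at a cost close to $\varepsilon^{-2}$ for any fixed depth [26, 25], and fine lower bounds are known for one level of nesting [10, 21]. Fitted models have been used to allocate inner samples [20] and to improve rates under assumed smoothness [28]. Two inner samples per state suffice to estimate the mean squared error of a regression [7, 1], and this has been applied to learnt value-at-risk and expected shortfall [3]. Regret bounds for iterated conditional value-at-risk are available in finite state spaces [11]. To our knowledge, the number of inner transitions required in the presence of episodes and an untrusted critic has not been determined, even for two periods.

We work with a fixed horizon, bounded costs and the risk measures of [9]. Our contributions are as follows.

(i) For finitely many actions, we estimate both the optimal dynamic risk and the risk of the critic's greedy policy. The accuracy guarantee needs no further assumption. In regular environments (Definition 3.2), a critic of uniform error $\kappa$ reduces the number of inner transitions to
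$$\frac1\varepsilon+\frac{\kappa^2}{\varepsilon^2},$$
up to logarithmic factors. The procedure is not told $\kappa$ (Theorem 4.6).

(ii) Both terms are necessary, already for a fixed policy with continuous states and at least two periods. The first is the cost of checking the critic. It is incurred in every regular environment whose first state has no atoms, even if the critic is exact (Theorem 5.1). The second is the worst-case cost of correcting the critic (Theorem 5.3).

(iii) For a fixed policy in regular environments that are $s$-smooth in a $d$-dimensional state, with state densities bounded above and below, we include the training of the critic. At accuracy of order $n^{-1/2}$, the $n$ episodes must be supplemented by $n^{\max\{1/2,\,d/(2s+d)\}+o(1)}$ inner transitions, and this many suffice. If the model class is trusted, none are needed when $s>d/2$, but the exponent is unchanged when $s<d/2$ (Corollary 6.2).

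Thus, under these conditions, a critic with error $n^{-1/4}$ brings the need for inner transitions down from about $n$ to about $\sqrt n$, and no critic brings it lower.

Several ingredients are borrowed. Estimators whose bias is quadratic in the error of fitted functions are standard in semiparametric statistics; see [16, 4] for closely related ones. Telescoping over accuracies is the multilevel method [13]. Concentrating effort near a quantile appears in [17, 6, 14]. The lower bounds use the resampling argument of [2], adaptive coin experiments as in [18, 21], and moment matching [19]. The main new step is to test the critic at all scales of error, both within a state and across states, at a total cost of about $1/\varepsilon$.

Sections 2 and 3 give the setting. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 treats smooth environments, and Section 7 concludes.

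## 2. Dynamic Risk Setting

Let $T$ be the number of periods, $\mathcal S$ a standard Borel state space and $\mathcal A$ a finite action set. An *environment* is a family of kernels $P_t(\cdot\mid x,a)$, $0\le t<T$. Each gives the joint law of a cost $c\in[0,1]$ and a next state $x'$. The only state considered at period $0$ is a fixed $x_0$. A fixed Markov policy, possibly randomised or with continuous actions, is covered by absorbing it into the kernels and taking $|\mathcal A|=1$.

The one-step risk measure is
$$\rho=\sum_{i=1}^k p_i\,\mathrm{CVaR}_{\alpha_i},\qquad 0<\alpha_1<\dots<\alpha_k<1,\quad p_i>0,\quad \sum_i p_i=1 .$$
Put $\beta_i=1-\alpha_i$, $\beta=\beta_k$ and $g(v)=\sum_i p_i\min\{v/\beta_i,1\}$. For bounded $Z\ge0$ we use the standard formulae
$$\mathrm{CVaR}_{\alpha_i}(Z)=\min_{z}\Big\{z+\frac{\mathbb E(Z-z)_+}{\beta_i}\Big\},\qquad \rho(Z)=\int_0^\infty g\big(\mathbb P(Z>y)\big)\,dy. \tag{2.1}$$
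The minimum is attained at the $\alpha_i$-quantile [22].

The dynamic programming equations are $V_T=0$ and
$$Q_t(x,a)=\rho(Z),\qquad Z=c+V_{t+1}(x'),\qquad V_t(x)=\min_a Q_t(x,a),$$
where $(c,x')\sim P_t(\cdot\mid x,a)$. Let $q_{t,i}(x,a)$ be the lower $\alpha_i$-quantile of $Z$. The value $V^\pi_t$ of a deterministic Markov policy $\pi$ is defined by the same recursion, with the action $\pi_t(x)$ in place of the minimum. We abbreviate $V_0(x_0)$ to $V_0$.

The letter $C$ denotes constants that may change from line to line. They depend on $T$, $\rho$ and $|\mathcal A|$, and on the parameters $M$, $s$, $d$ below whenever these are among the hypotheses.

## 3. Critics and Simulation Budgets

We now specify what the learner is given and what it pays for.

**Definition 3.1.** A *critic* is a family of measurable functions $\hat Q_t,\hat q_{t,i}:\mathcal S\times\mathcal A\to[0,T]$. Its *error* is
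$$\kappa=\max_{t,i}\ \max\big\{\|\hat Q_t-Q_t\|_\infty,\ \|\hat q_{t,i}-q_{t,i}\|_\infty\big\}.$$
We write $\hat\pi$ for a policy minimising $\hat Q_t$, and set $\hat V_t=\min_a\hat Q_t$ and $\hat V_T=0$.

For a fixed policy, these are the outputs of the networks in [9]. The greedy action loses at most $2\kappa$ per period, so
$$\|V^{\hat\pi}_t-V_t\|_\infty\le2T\kappa. \tag{3.1}$$

**Definition 3.2.** An environment is *$M$-regular* if the following hold.

- **(R1)** For all $t,x,a$, the variable $Z$ has a density that is at most $M$ everywhere, and at least $1/M$ within distance $1/M$ of each $q_{t,i}(x,a)$.
- **(R2)** Let $\Delta_t(x)$ be the difference between the two smallest entries of $Q_t(x,\cdot)$. Under every policy, $\mathbb P(\Delta_t(x_t)\le v)\le Mv$ for all $t<T$ and $v>0$.

Condition (R1) is a quantitative form of the unique-quantile assumption in [9]. Condition (R2) is void when $|\mathcal A|=1$. In Section 4, regularity affects the cost of the algorithm but not its accuracy.

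**Definition 3.3.** A *procedure* receives $n$ independent full episodes, generated by $\hat\pi$ if there are several actions. It may then draw *inner transitions*, adaptively and with any action, from any period–state pair it has seen. It is *$\varepsilon$-reliable* on a class of environments if, in each of them, its output is within $\varepsilon$ of $V_0$ with probability at least $9/10$. It has *budget $r$* on a class if, in each of them, it draws at most $r$ inner transitions with probability at least $9/10$.

Every transition outside the $n$ episodes counts as an inner transition, including those drawn from $x_0$.

## 4. Algorithm

The algorithm averages a statistic of full episodes and then adds a correction computed from inner transitions. We write
$$\mathcal C(\eta,w)=\frac1\eta+\frac{w^2}{\eta^2}.$$

> **Algorithm 1.** Input: a critic, $n$ episodes, an accuracy $\varepsilon$ and a failure probability $\delta$. For each target $U\in\{V,V^{\hat\pi}\}$:
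>
> 1. Average the statistic $\Psi_0$ of (4.1) over the episodes.
> 2. For each $t$, evaluate $\mathbb E[W_tG_t(x_t)]$ by Lemma 4.4(b), calling Lemma 4.5 at the sampled states.
> 3. For each $t$, evaluate $\mathbb E[W_tA_t(x_t)]$ by Lemma 4.4(a).
> 4. Combine the results according to (4.2).

### 4.1. Estimation from Full Episodes

Consider a transition $(c,x')$ from $x$ at period $t$ under $\hat\pi$. Put
$$\hat Z=c+\hat V_{t+1}(x'),\qquad \hat q_i=\hat q_{t,i}(x,\hat\pi_t(x)),\qquad I_i=\mathbf 1\{\hat Z>\hat q_i\}.$$
The critic's guesses for the quantiles and tail events turn (2.1) into a random affine map $\ell_t$. We compose these maps along an episode:
$$\ell_t(y)=\sum_i p_i\Big(\hat q_i+\frac{I_i}{\beta_i}(y-\hat q_i)\Big),\qquad \Psi_T=0,\qquad \Psi_t=\ell_t(c_t+\Psi_{t+1}). \tag{4.1}$$
Let $\xi_t\in[0,1/\beta]$ be the slope of $\ell_t$, and let $W_t=\xi_0\cdots\xi_{t-1}$, with $W_0=1$. For $U\in\{V,V^{\hat\pi}\}$ define
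$$Y=c+U_{t+1}(x'),\qquad G_t(x)=\rho(Y)-\mathbb E\,\ell_t(Y),\qquad A_t(x)=\rho(Y)-U_t(x).$$
Thus $A_t=0$ if $U=V^{\hat\pi}$, and $A_t(x)=Q_t(x,\hat\pi_t(x))-V_t(x)$ if $U=V$. All these quantities are bounded by known constants.

**Lemma 4.1.** *In every environment,*
$$U_0=\mathbb E\,\Psi_0+\sum_{t<T}\mathbb E\big[W_t\,\big(G_t(x_t)-A_t(x_t)\big)\big]. \tag{4.2}$$
*In an $M$-regular environment, $\|G_t\|_\infty\le C\kappa^2$ and $|U_0-\mathbb E\Psi_0|\le C\kappa^2$.*

*Proof.* Let $R_t(x)=U_t(x)-\mathbb E[\Psi_t\mid x_t=x]$. Since $\ell_t$ is affine, the Markov property gives
$$R_t(x)=G_t(x)-A_t(x)+\mathbb E[\xi_tR_{t+1}(x')].$$
Iterating yields (4.2).

By (2.1), $G_t(x)=\sum_i p_i\min_z\phi_i(z)$, where
$$\phi_i(z)=\mathbb E\,h_z(Y),\qquad h_z(y)=z-\hat q_i+\frac{(y-z)_+-I_i(y-\hat q_i)}{\beta_i}. \tag{4.3}$$
The function $\phi_i$ is convex and $1/\beta$-Lipschitz. Its right derivative is $(\mathbb P(Y\le z)-\alpha_i)/\beta_i$.

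Assume regularity and put $w=(2T+1)\kappa$. By (3.1), the variables $Y,Z,\hat Z$ are within $w$ of one another. If $F$ is the distribution function of $Z$, then
$$F(z-w)-\alpha_i\ \le\ \beta_i\,\phi_i'(z)\ \le\ F(z+w)-\alpha_i. \tag{4.4}$$
The variable $h_{\hat q_i}(Y)$ equals $|Y-\hat q_i|/\beta_i$ when $\mathbf 1\{Y>\hat q_i\}\ne I_i$, and vanishes otherwise. In the former case $|Y-\hat q_i|\le w$ and $|Z-\hat q_i|\le2w$. Hence $0\le\phi_i(\hat q_i)\le4Mw^2/\beta$.

Both $\hat q_i$ and the $\alpha_i$-quantile of $Y$ lie within $w$ of the $\alpha_i$-quantile of $Z$. Between them, (4.4) gives $|\phi_i'|\le2Mw/\beta$. It follows that $|\min\phi_i|\le4Mw^2/\beta$, which bounds $G_t$.

Finally, $A_t>0$ implies $\Delta_t\le A_t\le2\kappa$. By (R2), $0\le\mathbb EA_t(x_t)\le4M\kappa^2$. ∎

### 4.2. Multilevel Averages

Norms of vectors are maximum norms. We say that a vector can be *evaluated within $\eta$ at cost $\tilde O(R)$* if there is a routine that, given $\delta$, does the following with probability at least $1-\delta$. It returns the vector with error at most $\eta$, and it draws at most $CR\log^C(2/(\eta\delta))$ inner transitions. We take $\eta\le1$; larger requests below are bounded by constants and are rounded down. Vectors have at most $C/\eta$ coordinates. The symbol $\Lambda$ denotes a sufficiently large known quantity of the form $C\log^C(2/(\eta\delta))$.

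Each routine below makes at most $N$ calls to earlier routines, with $N$ known and polynomial in $1/\eta$ and $\log(1/\delta)$. We run each call with fresh samples and failure probability $\delta/(2N)$. For the analysis, replace every failed call by one that returns the true value at no cost. The modified calls remain independent given their inputs, and the two runs agree with probability at least $1-\delta/2$. We may therefore assume that calls never fail.

In the next lemmas, an *item* $\omega$ is a random object of which independent copies can be drawn at cost $O(1)$.

**Lemma 4.2.** *Let $H(\omega)$ be a vector with $\|H\|\le b\le C$. Suppose it vanishes outside an observable event $\mathcal N$ of probability at most $\mu\le1$, where $b$ and $\mu$ are known. Suppose that $H(\omega)$ can be evaluated within any $\gamma\le b$ at cost $\tilde O(\lambda/\gamma^2)$. Then, without knowledge of $\lambda$, $\mathbb EH$ can be evaluated within $\eta$ at cost $\tilde O\big((b^2+\lambda\mu^2)/\eta^2\big)$.*

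*Proof.* If $b\mu\le\eta$, return $0$. Otherwise put $\gamma_j=2^{-j}b$, and let $J$ be the first index with $\gamma_J\mu\le\eta/2$. Then $\gamma_j\mu>\eta/4$ for all $j\le J$.

Let $H^0=0$. For $j\ge1$, let $H^j$ be an evaluation within $\gamma_j$ on $\mathcal N$, and $0$ elsewhere. Then
$$\|\mathbb EH-\mathbb EH^J\|\le\eta/2,\qquad \|H^j-H^{j-1}\|\le3\gamma_j\mathbf 1_{\mathcal N}.$$
Average $H^j-H^{j-1}$ over $N_j=\lceil\Lambda\gamma_j^2\mu/\eta^2\rceil$ fresh items, and sum over $j\le J$. We have $\gamma_j^2\mu/N_j\le\eta^2/\Lambda$ and $\gamma_j/N_j\le4\eta/\Lambda$. By Bernstein's inequality and a union bound, all the averages are within $\eta/(2J)$ of their means with the required probability.

Since $N_j\mu\ge\Lambda/16$, a Chernoff bound shows that at most $2N_j\mu$ of the items at level $j$ lie in $\mathcal N$. That level therefore costs $\tilde O(N_j+N_j\mu\lambda/\gamma_j^2)$. ∎

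**Lemma 4.3.** *In every environment, at any state already seen, $Q_t(x,a)$, $V_t(x)$ and $V_t^{\hat\pi}(x)$ can be evaluated within $\eta$ at cost $\tilde O(\eta^{-2})$.*

*Proof.* Use backward induction from $U_T=0$. Apply Lemma 4.2 with $b=T$ and $\mu=\lambda=1$ to the vector $\big((c+U_{t+1}(x')-z)_+\big)_z$. Here $z$ ranges over a grid of $[0,T]$, and both the mesh and the accuracy are $\beta\eta/2$. Then minimise over the grid in (2.1), and over actions in the case of $V_t$. ∎

### 4.3. Screening the Critic

The next lemma uses the smallness of an error without assuming it. An error of size $b$ matters at accuracy $\eta$ only if it occurs with probability about $\eta/b$. About $b/\eta$ items will then expose it.

**Lemma 4.4.** *Let $B\ge1$ be a known constant. Suppose each item carries*

- *an unknown vector $e$ of fixed dimension, with $\|e\|\le B$, which can be evaluated;*
- *an observed number $D\ge0$;*
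- *an observed $B$-Lipschitz map $H$, with $H(v)=0$ whenever $\|v\|\le D$.*

*There are two routines, (a) and (b), that evaluate $\mathbb E\,H(e)$ within $\eta$. Each has cost $\tilde O(\mathcal C(\eta,w))$ under the corresponding condition below, where $w$ need not be known.*

*(a) $\|e\|\le w$; $\mathbb P(D\le v)\le C(v+w)$ for all $v>0$; and evaluating $e$ within $\gamma$ costs $\tilde O(\gamma^{-2})$.*

*(b) $\|e\|\le w^2$; and evaluating $e$ within $\gamma$ costs $\tilde O(\mathcal C(\gamma,w))$.*

*Proof.* Consider the scales $b=B,B/2,B/4,\dots$ that are at least $\sqrt\eta$ for routine (a), or at least $\eta$ for routine (b). Let $J$ be their number.

*Screening.* Visit the scales in decreasing order. At scale $b$, draw $\lceil\Lambda b/\eta\rceil$ items, and evaluate $e$ within $b/4$ for those with $D\le2b$. The scale passes if all these evaluations have norm at most $b/2$. Stop at the first failure. Let $b^*$ be the last scale that passed, or $B$ if there is none.

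One item with $\|e\|>b$ and $D\le2b$ causes failure. Hence a scale that violates
$$\mathbb P(\|e\|>b,\ D\le2b)\le\frac{\eta}{4BJb} \tag{4.5}$$
passes with probability at most $\exp(-\Lambda/(4BJ))$. We may thus assume (4.5) for all scales $b\ge b^*$. For $b=B$ it is trivial.

*Clipping.* Let $\bar e$ be $e$ with its coordinates clipped to $[-b^*,b^*]$. Suppose $b<\|e\|\le2b$ for a scale $b\ge b^*$. Then $\|H(e)-H(\bar e)\|\le2Bb$, and both terms vanish if $D>2b$. Summing (4.5) over scales gives
$$\|\mathbb EH(e)-\mathbb EH(\bar e)\|\le\eta/2.$$

*Averaging.* The vector $H(\bar e)$ is bounded by $Bb^*$ and vanishes outside $\mathcal N=\{D\le b^*\}$. Let $f$ be the frequency of $\mathcal N$ among $\lceil\Lambda/b^*\rceil$ fresh items, and put $\mu=\min\{1,2f+b^*\}$. This costs $\tilde O(1/\eta)$. By Chernoff bounds, we may assume
$$\mathbb P(\mathcal N)\le\mu\le4\,\mathbb P(\mathcal N)+3b^*.$$
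Lemma 4.2 now evaluates $\mathbb EH(\bar e)$ within $\eta/2$. This proves correctness.

*Cost.* We may increase $w$ so that $w^2\ge\eta$. The claimed cost is then $\tilde O(w^2/\eta^2)$.

Under (a), every scale $b\ge4w$ passes, so $b^*\le8w$. Since $b^2\ge\eta$, a Chernoff bound shows that $\tilde O(b(b+w)/\eta)$ items are evaluated at scale $b$. That scale costs
$$\tilde O\Big(\frac b\eta+\frac{b+w}{b\eta}\Big)=\tilde O\Big(\frac1\eta+\frac w{\eta^{3/2}}\Big)=\tilde O\Big(\frac{w^2}{\eta^2}\Big).$$
Lemma 4.2 is applied with bound $O(w)$, $\mu=O(w)$ and $\lambda=1$, which gives the same cost.

Under (b), the same reasoning gives $b^*\le8w^2$. Scale $b$ costs
$$\tilde O\Big(\frac b\eta\Big(\frac1b+\frac{w^2}{b^2}\Big)\Big)=\tilde O\Big(\frac{w^2}{\eta^2}\Big).$$
For $\gamma\le Bb^*$ we have $\mathcal C(\gamma,w)=O(w^2/\gamma^2)$. So Lemma 4.2 is applied with $\lambda=O(w^2)$, and with a bound satisfying $(Bb^*)^2=O(w^2)$. ∎

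### 4.4. Evaluation of the Correction

The minimisation in (4.3) needs its own check, because the critic's quantile may be wrong.

**Lemma 4.5.** *In every environment, at any state already seen, $G_t(x)$ can be evaluated within $\eta$ at cost $\tilde O(\eta^{-2})$. In an $M$-regular environment the same routine costs $\tilde O(\mathcal C(\eta,\kappa))$.*

*Proof.* It suffices to evaluate $\min\phi_i$ for each $i$. For $u=\sqrt\eta,2\sqrt\eta,4\sqrt\eta,\dots$, take a grid of $[\hat q_i-u,\hat q_i+u]$ with mesh at most $\beta\eta/2$ that contains $\hat q_i\pm u$ and $\hat q_i\pm u/2$. Evaluate $\phi_i$ on this grid within $\eta/2$. Stop if $u\ge T$, or if the evaluated differences
$$\phi_i(\hat q_i+u)-\phi_i(\hat q_i+u/2),\qquad \phi_i(\hat q_i-u)-\phi_i(\hat q_i-u/2) \tag{4.6}$$
both exceed $\eta$. Return the smallest value on the last grid.

If $u\ge T$, the window contains $[0,T]$ and hence a minimiser. Otherwise the true differences (4.6) are positive, and the window contains a minimiser by convexity. In both cases the output is within $\eta$ of $\min\phi_i$.

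To evaluate $\phi_i$ on the grid, write
$$\phi_i(z)=\mathbb E\,h_z(\hat Z)+\mathbb E\big[h_z(\hat Z+e)-h_z(\hat Z)\big],\qquad e=U_{t+1}(x')-\hat V_{t+1}(x').$$
The variable $h_z(\hat Z)$ is observed. It vanishes at $z=\hat q_i$ and is $1/\beta$-Lipschitz in $z$, so it is bounded by $u/\beta$. A sample mean evaluates the first term at cost $\tilde O(u^2/\eta^2)$.

For the second term, use Lemma 4.4(a) with
$$H(v)=\big(h_z(\hat Z+v)-h_z(\hat Z)\big)_z,\qquad D=(|\hat Z-\hat q_i|-u)_+,$$
evaluating $e$ by Lemma 4.3. If $\hat Z>\hat q_i+u$, then every $h_z$ is constant on $[\hat q_i+u,\infty)$. If $\hat Z<\hat q_i-u$, then every $h_z$ is constant on $(-\infty,\hat q_i-u]$. Hence $H(v)=0$ for $|v|\le D$, as required. Condition (a) always holds with parameter $T$, which gives the cost $\tilde O(\eta^{-2})$.

Now assume regularity and put $w=(2T+1)\kappa$. Then $|e|\le w$ and $\mathbb P(D\le v)\le2M(v+u+w)$. So the window $u$ costs $\tilde O((u+w)^2/\eta^2)$.

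If $u\ge8w$, then (4.4) and (R1) give
$$\phi_i'(z)\ge M^{-1}\min\{u/4,\,1/M\}\qquad\text{for }z\ge\hat q_i+u/2,$$
and the symmetric bound holds on the left. Since $u\le2T$, both differences (4.6) are then at least $u^2/C$. The routine therefore stops at some $u\le C(w+\sqrt\eta)$. Summing over windows proves the claim. ∎

**Theorem 4.6.** *Let $\varepsilon,\delta\in(0,1/2]$ and $n\ge1$. For every environment and every critic, with probability at least $1-\delta$, Algorithm 1 returns $V_0$ and $V_0^{\hat\pi}$ with errors at most*
$$\varepsilon+C\sqrt{\frac{\log(1/\delta)}n}$$
*and draws at most $C\varepsilon^{-2}\log^C(1/(\varepsilon\delta))$ inner transitions. If the environment is $M$-regular and the critic has error $\kappa$, this number may be replaced by*
$$C\Big(\frac1\varepsilon+\frac{\kappa^2}{\varepsilon^2}\Big)\log^C\frac1{\varepsilon\delta}.$$
*The algorithm uses neither $\kappa$ nor $M$.*

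*Proof.* Hoeffding's inequality controls the average of $\Psi_0$. By (4.2), it remains to evaluate each correction term within $\varepsilon/(2T)$. An item is a fresh trajectory of $\hat\pi$ up to period $t$.

For $\mathbb E[W_tG_t(x_t)]$, use Lemma 4.4(b) with $e=G_t(x_t)$, $D=0$ and $H(v)=W_tv$. By Lemmas 4.1 and 4.5, condition (b) holds with $w=C\kappa$ in regular environments, and with $w=C$ in all environments.

The term $\mathbb E[W_tA_t(x_t)]$ vanishes unless $U=V$ and $|\mathcal A|\ge2$. In that case put $\hat a=\hat\pi_t(x_t)$, and use Lemma 4.4(a) with
$$e=(Q_t-\hat Q_t)(x_t,\cdot),\qquad H(v)=W_t\Big(\hat Q_t(x_t,\hat a)+v_{\hat a}-\min_a\{\hat Q_t(x_t,a)+v_a\}\Big).$$
Let $D$ be half the gap between the two smallest entries of $\hat Q_t(x_t,\cdot)$. Then $H(v)=0$ for $\|v\|\le D$, and Lemma 4.3 evaluates $e$. In regular environments, (R2) gives $\mathbb P(D\le v)\le2M(v+\kappa)$, so condition (a) holds with $w=\kappa$. In all environments it holds with $w=T$. A union bound completes the proof. ∎

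The difference between the two outputs therefore certifies how far the learnt policy is from optimal.

## 5. Lower Bounds

In this section and the next, $|\mathcal A|=1$, $\mathcal S=[0,1]^d$ and $T\ge2$. If a procedure is $\varepsilon$-reliable and has budget $r$, we may stop it before it exceeds $r$ inner transitions. The stopped procedure is $\varepsilon$-accurate with probability at least $4/5$.

### 5.1. The Cost of Checking

**Theorem 5.1.** *Let $P$ be any regular environment in which $x_1$ has no atoms. There is a constant $C_P$ with the following property. For $\varepsilon\le1/C_P$ and any $n$, every procedure that is $\varepsilon$-reliable on all environments and has budget $r$ in $P$ satisfies*
$$r\ge\frac1{C_P\,\varepsilon}.$$
*The procedure may depend on $P$. In particular, it may use the exact critic for $P$.*

*Proof.* Put $Z=c_0+V_1(x_1)$, $Z'=c_0+c_1+V_2(x_2)$ and $q=q_{0,1}$. Given $(c_0,x_1)$, the variable $Z'$ has risk $Z$ and a density bounded by $M$. Its conditional essential supremum is therefore at least $Z+\beta/(2M)$. By (R1), $Z$ falls in $(q-\beta/(4M),q]$ with positive probability. Hence
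$$\mu:=\mathbb E\big[\mathbf 1\{Z\le q\}(Z'-q)_+\big]>0.$$

Attach to the trajectory an independent flag, raised with probability $\lambda$. Let $Z_\lambda=Z'$ if the flag is raised and $Z\le q$, and let $Z_\lambda=Z$ otherwise. For $y<q$, both $\mathbb P(Z>y)$ and $\mathbb P(Z_\lambda>y)$ are at least $\beta_1$, where $g$ equals $1$. For $y>q$,
$$\mathbb P(Z>y)<\beta_1,\qquad \mathbb P(Z_\lambda>y)=\mathbb P(Z>y)+\lambda\,\mathbb P(Z\le q,\ Z'>y).$$
The slope of $g$ on $[0,\beta_1)$ is at least $p_1$. By (2.1) and Fatou's lemma,
$$\liminf_{\lambda\downarrow0}\frac{\rho(Z_\lambda)-V_0}{\lambda}\ge p_1\mu.$$
For small $\varepsilon$, the choice $\lambda=8\varepsilon/(p_1\mu)$ thus gives $\rho(Z_\lambda)\ge V_0+4\varepsilon$.

Define a random environment $P^N$ from $N$ independent copies of $(c_0,x_1,c_1,x_2)$ and their flags. The states $x_1^j$ are almost surely distinct. The first transition of $P^N$ picks one of the pairs $(c_0^j,x_1^j)$ uniformly. If copy $j$ is flagged and $Z^j\le q$, the transition from $x_1^j$ at period $1$ is always $(c_1^j,x_2^j)$. All other kernels are those of $P$. The value of $P^N$ is the risk of the empirical law of $N$ copies of $Z_\lambda$. It converges almost surely to $\rho(Z_\lambda)$.

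The stopped procedure draws at most $n+r$ first transitions. With probability $1-o(1)$ as $N\to\infty$, they select distinct copies. Averaged over $P^N$, each then has the same law as in $P$, and so does the first transition drawn out of each $x_1^j$. We can therefore couple the runs in $P$ and $P^N$ until an inner transition is drawn at a flagged state. The flags are independent of the run in $P$, so this happens with probability at most $\lambda r$.

Consequently the output in $P^N$ is within $\varepsilon$ of the value of $P$, and hence wrong, with probability at least $4/5-\lambda r-o(1)$. Reliability forces $\lambda r\ge7/10$. ∎

### 5.2. The Cost of Correcting

We construct environments indexed by a function $\theta:[0,1]^d\to\mathbb R$. The states $x_1,\dots,x_T$ are uniform, and the costs $c_2,\dots,c_{T-1}$ are uniform on $[0,1]$. The cost $c_0$ has density $2$ on $[0,\alpha_k/2]$ and density $f=\beta/(1-\alpha_k/2)<1$ on the rest of $[0,1]$. All these variables are independent. Given them, $c_1$ has density $1+\theta(x_1)\chi(y)$ on $[0,1]$. Here $\chi$ is a fixed bounded function supported in $(\alpha_k,1)$, with
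$$\int\chi(y)\,dy=0,\qquad \Big(\sum_i\frac{p_i}{\beta_i}\Big)\int y\,\chi(y)\,dy=1.$$

For small $\|\theta\|_\infty$, these environments are $M_0$-regular with a fixed $M_0\ge2$. The quantiles at period $1$ do not depend on $\theta$, and $V_1=\text{const}+\theta$. Hence the critic that is exact for $\theta=0$ has error at most $\|\theta\|_\infty$. We call it the *reference critic*.

Put $S_i(v)=2v^2$ for $i<k$, and $S_k(v)=2v_+^2+fv_-^2$. For small $|v|$,
$$\mathbb E(c_0-\alpha_i/2+v)_+=\mathbb E(c_0-\alpha_i/2)_++\beta_iv+\tfrac12S_i(v).$$
Substitution in (2.1) gives, for small $\|\theta\|_\infty$, the exact formula
$$V_0=\text{const}+\mathbb E\,\theta(x_1)+\sum_i\frac{p_i}{2\beta_i}\min_z\mathbb E\,S_i(\theta(x_1)-z). \tag{5.1}$$

Fix a smooth function $b$ with compact support in $(0,1)^d$, values in $[0,1]$ and maximum $1$. Divide $[0,1]^d$ into $K$ equal cubes. For $\tau\in[-1,1]^K$, let $P_\tau$ be the environment in which $\theta$ equals $\kappa\tau_j$ times a rescaled copy of $b$ on cube $j$.

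**Lemma 5.2.** *For each integer $L\ge1$ there is $\varsigma>0$ with the following property. Let $m\ge1$ be an integer with $m\kappa^2\le\varsigma$, and put $\varepsilon_*=\varsigma\min\{\kappa^2,\kappa/\sqrt r\}$. Suppose that*

1. *with probability at least $0.99$, no cube contains $x_1$ in more than $m$ of the $n$ episodes;*
2. *either $m\le L$ or $K(m\kappa^2)^{L+1}\le\varsigma$;*
3. *$\kappa/\sqrt K\le\varsigma\,\varepsilon_*$.*

*Then no procedure with $n$ episodes is $\varepsilon_*$-reliable with budget $r$ on the family $\{P_\tau\}$.*

*Proof.* We construct two priors on $\tau$ that give different values but cannot be told apart.

*Step 1: separated values.* Let $X$ be uniform on $[0,1]^d$. For a law $\nu$ on $[-1,1]$, set
$$\Phi(\nu)=\sum_i\frac{p_i}{2\beta_i}\min_{|z|\le1}\int\mathbb E\,S_i(vb(X)-z)\,\nu(dv).$$
Let $\hat\nu$ be the empirical law of the $\tau_j$. By (5.1), the value of $P_\tau$ is
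$$\text{const}+\kappa\,\mathbb E[b(X)]\int v\,\hat\nu(dv)+\kappa^2\Phi(\hat\nu). \tag{5.2}$$

Let $\nu_0$ be uniform on $[-1,1]$. The minimisers $z_i$ in $\Phi(\nu_0)$ are unique and lie in $(-1,1)$. Define
$$\psi(v)=\sum_i\frac{p_i}{2\beta_i}\mathbb E\,S_i(vb(X)-z_i).$$
Modulo quadratic polynomials, $\psi$ is a nonzero multiple of $\mathbb E(vb(X)-z_k)_+^2$, and also of $\mathbb E(vb(X)-z_k)_-^2$. If $z_k\ge0$, the first of these vanishes on $[-1,0]$ but not at $1$. If $z_k<0$, the second vanishes on $[0,1]$ but not at $-1$. So $\psi$ is not a polynomial.

Let $\psi^\perp$ be the component of $\psi$ orthogonal in $L^2(\nu_0)$ to the polynomials of degree at most $L$, scaled to have supremum norm $1$. For $0<\gamma\le1/2$, the law $\nu_\gamma=(1+\gamma\psi^\perp)\nu_0$ has the same first $L$ moments as $\nu_0$. Since the minimisers are unique, the right derivative of $\Phi(\nu_\gamma)$ at $\gamma=0$ is $\int\psi\psi^\perp d\nu_0>0$. Take
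$$\gamma=\gamma_0\min\{1,\ 1/(\kappa\sqrt r)\},$$
with $\gamma_0$ a small constant depending on $L$. If $\varsigma$ is small relative to $\gamma_0$, the values of (5.2) at $\nu_0$ and $\nu_\gamma$ differ by at least $4\varepsilon_*$.

Draw the $\tau_j$ independently from $\nu\in\{\nu_0,\nu_\gamma\}$. Expression (5.2) is $C\kappa$-Lipschitz in the 1-Wasserstein distance, and the expected distance between $\hat\nu$ and $\nu$ is at most $K^{-1/2}$. By condition 3, with probability at least $0.99$, the value of $P_\tau$ differs from (5.2) at $\nu$ by less than $\varepsilon_*$.

*Step 2: reduction to coins.* Put $\kappa'=\kappa\|\chi\|_\infty$, and take $\varsigma$ so small that $m\kappa'^2\le1/4$. A cost $c_1$ at a point of cube $j$ can be generated from a sign $\sigma$ with mean $\kappa'\tau_j$. To do so, draw from the density $1+\sigma\tilde b\chi/\|\chi\|_\infty$, where $\tilde b$ is the height of the bump at that point.

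Consider an observer who receives $m$ flips of each of the $K$ coins and then chooses at most $r$ further flips adaptively. By condition 1, this observer can simulate the stopped procedure, except on an event of probability $0.01$. We bound the Kullback–Leibler divergence between the laws of its observations under the two priors.

*Step 3: the initial flips.* Relative to fair signs, the $m$ flips of one coin have density
$$F_\gamma(\sigma)=\int\prod_{l\le m}(1+\kappa'v\sigma_l)\,\nu_\gamma(dv).$$
Pairing $v$ with $-v$ gives $F_0\ge(1-\kappa'^2)^{m/2}\ge1/2$. By Parseval's identity and the matching of moments, the $\chi^2$-divergence is at most
$$2\sum_{l=L+1}^m\binom ml\kappa'^{2l}\le4(m\kappa'^2)^{L+1}.$$
It is zero if $m\le L$. By condition 2, the $K$ coins together contribute at most $0.01$ when $\varsigma$ is small.

*Step 4: the adaptive flips.* Given any history, the posterior of $\tau_j$ under $\nu_\gamma$ is its posterior under $\nu_0$ reweighted by $1+\gamma\psi^\perp$. The two posterior means differ by at most $\gamma/(1-\gamma)\le2\gamma$. So the two predictive means of the next sign lie in $[-1/2,1/2]$ and differ by at most $2\gamma\kappa'$. Each flip therefore contributes at most $6\gamma^2\kappa'^2$. By the chain rule, the $r$ flips contribute at most $6\gamma_0^2\|\chi\|_\infty^2$, which is below $0.01$ for small $\gamma_0$.

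By Pinsker's inequality, the total variation distance is at most $0.1$. By Steps 1 and 2, however, a reliable procedure would identify each prior with probability at least $0.8-0.02$. This is a contradiction. ∎

Let $\mathcal P_\kappa$ be the class of $M_0$-regular environments in which the reference critic has error at most $\kappa$.

**Theorem 5.3.** *There is $C$ such that the following holds for $0\le\kappa\le1/C$, $0<\varepsilon\le1/C$ and any $n$. Consider a procedure with budget $r$ on $\mathcal P_\kappa$.*

*(a) If it is $\varepsilon$-reliable on $\mathcal P_\kappa$ and $\varepsilon\le\kappa^2/C$, then $r\ge\kappa^2/(C\varepsilon^2)$.*

*(b) If it is $\varepsilon$-reliable on all environments, then*
$$r\ge\frac1C\Big(\frac1\varepsilon+\frac{\kappa^2}{\varepsilon^2}\Big).$$

*Proof.* Apply Lemma 5.2 with $L=m=1$, taking $K$ so large that conditions 1 and 3 hold. This gives $\varepsilon>\varsigma\min\{\kappa^2,\kappa/\sqrt r\}$. If $\varepsilon\le\varsigma\kappa^2$, it follows that $r>\varsigma^2\kappa^2/\varepsilon^2$. This proves (a).

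For (b), Theorem 5.1 applied to the environment $\theta=0$ gives $r\ge1/(C\varepsilon)$. If $\varepsilon\le\varsigma\kappa^2$, combine this with the previous bound. Otherwise $\kappa^2/\varepsilon^2\le1/(\varsigma\varepsilon)$, and the bound from Theorem 5.1 suffices. ∎

## 6. Smooth Environments

So far the critic has been given. We now include its training and optimise over all procedures.

Fix $s>0$ and $M\ge M_0$. Let $\mathcal H$ be the class of $M$-regular environments such that, for $1\le t<T$:

- the state $x_t$ has a density between $1/M$ and $M$;
- for every Borel set $E$, the function $x\mapsto P_t(E\mid x)$ has Hölder norm of order $s$ at most $M$.

The cost densities need not be continuous, and the lower bound uses the jump in the density of $c_0$ from Section 5.2.

Let $\mathcal E(n,r)$ be the infimum of those $\varepsilon$ for which some procedure with $n$ episodes is $\varepsilon$-reliable with budget $r$ on $\mathcal H$. Put
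$$\kappa_n=n^{-s/(2s+d)},\qquad R(n,r)=\frac1{\sqrt n}+\min\Big\{\kappa_n^2,\ \frac{\kappa_n}{\sqrt r}\Big\}.$$

**Theorem 6.1.** *For every $\zeta>0$, all sufficiently large $n$ and all $0\le r\le n$,*
$$n^{-\zeta}R(n,r)\le\mathcal E(n,r)\le R(n,r)\log^Cn.$$

*Proof.* *Training a critic.* We use half of the episodes, split into $T$ equal batches, and work backwards in time. Given $\hat V_{t+1}$, use a fresh batch to regress $\mathbf 1\{c_t+\hat V_{t+1}(x_{t+1})\le y\}$ on $x_t$, for each $y\in\{0,1/n,\dots,T\}$. Fit polynomials of degree $\lceil s\rceil-1$ by least squares on cubes of side $h\asymp n^{-1/(2s+d)}$, and clip the fits to $[0,1]$. At $t=0$, use empirical frequencies.

The error analysis is the classical one (see [24]). Each regression function has Hölder norm at most $M$. By the density bounds and Bernstein's inequality, with probability $1-o(1)$ every cube contains of order $nh^d$ points. On the same event, its Gram matrix in the rescaled monomials has eigenvalues of order $nh^d$. The Taylor remainder then contributes $O(h^s)$ to each coefficient. By Hoeffding's inequality, the noise contributes $O(\sqrt{\log n/(nh^d)})$, simultaneously for all cubes and all $y$.

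By (R1), the fit $\hat F$ therefore differs from the conditional distribution function of $Z$ by at most
$$C\kappa_n\sqrt{\log n}+M\|\hat V_{t+1}-V_{t+1}\|_\infty$$
on the grid. Let $\hat q_{t,i}$ be the first grid point where $\hat F\ge\alpha_i$, or $T$ if there is none. Let $\hat V_t=n^{-1}\sum_{y<T}g(1-\hat F(y))$. By (R1), (2.1) and induction, this critic has error at most $C\kappa_n\sqrt{\log n}$ with probability $1-o(1)$, uniformly on $\mathcal H$.

*Upper bound.* If $r<\kappa_n^{-2}$, average $\Psi_0$ over the remaining episodes. By Lemma 4.1 and Hoeffding's inequality, the error is $O(n^{-1/2}+\kappa_n^2\log n)$ with the required probability.

If $r\ge\kappa_n^{-2}$, run Algorithm 1 on the remaining episodes with $\delta=1/20$ and $\varepsilon=\kappa_nr^{-1/2}\log^{C'}n$. Since $\sqrt r/\kappa_n\le r$, Theorem 4.6 gives budget $r$ when $C'$ is large.

*Lower bound.* First compare $\theta\equiv0$ with $\theta\equiv\lambda n^{-1/2}$, for a small constant $\lambda$. The values differ by $\lambda n^{-1/2}$. At most $2n$ costs at period $1$ are observed, so the divergence is $O(\lambda^2)$. Hence $\mathcal E(n,r)\ge n^{-1/2}/C$.

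Next fix a small $\zeta'>0$ and set
$$1/h=\lceil n^{1/(2s+d)+\zeta'}\rceil,\qquad K=h^{-d},\qquad \kappa=h^s/C,\qquad m=\lceil2n/K\rceil.$$
With $C$ large, every $P_\tau$ belongs to $\mathcal H$. We check the conditions of Lemma 5.2 for large $n$.

1. The ratio $n/K$ grows like a power of $n$, so a Chernoff bound gives condition 1.
2. We have $m\kappa^2=O(n^{-\zeta'(2s+d)})$ and $K\le n$. So condition 2 holds for a large $L$ depending on $\zeta'$.
3. We have $\kappa/\sqrt K=o(n^{-1/2})$. So condition 3 holds whenever $\varepsilon_*\ge n^{-1/2}$.

Thus $\mathcal E(n,r)\ge\varepsilon_*$ if $\varepsilon_*\ge n^{-1/2}$. Together with the first bound, this gives $\mathcal E(n,r)\ge(n^{-1/2}+\varepsilon_*)/C$ in all cases. Since $\kappa\asymp n^{-s\zeta'}\kappa_n$, taking $\zeta'<\zeta/(2s)$ completes the proof. ∎

In particular, the minimax error on $\mathcal H$ from full episodes alone is $n^{-\min\{1/2,\,2s/(2s+d)\}+o(1)}$. The threshold for the parametric rate is $s=d/2$, in contrast with the threshold $d/4$ familiar from quadratic functionals [5].

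**Corollary 6.2.** *Let $\varepsilon=C_0n^{-1/2}$, with $C_0$ a sufficiently large constant. As $n\to\infty$, the smallest budget on $\mathcal H$ among procedures with $n$ episodes is as follows.*

*(a) If $\varepsilon$-reliability is required on all environments, it is $n^{\max\{1/2,\,d/(2s+d)\}+o(1)}$.*

*(b) If $\varepsilon$-reliability is required only on $\mathcal H$, it is $0$ for $s>d/2$, and $n^{d/(2s+d)+o(1)}$ for $s<d/2$.*

*Proof.* Train the critic as above, and run Algorithm 1 with accuracy $n^{-1/2}$ on the remaining episodes. By Theorem 4.6 the result is reliable on all environments. Its budget on $\mathcal H$ is $\tilde O(\sqrt n+n\kappa_n^2)$, and $n\kappa_n^2=n^{d/(2s+d)}$. If $s>d/2$, then $\kappa_n^2\log n=o(n^{-1/2})$, so the average of $\Psi_0$ alone is reliable on $\mathcal H$.

If $s<d/2$, then $\kappa_n^2$ exceeds $n^{-1/2}$ by a power of $n$. Theorem 6.1 then forces $r\ge n^{1-o(1)}\kappa_n^2$. In case (a), Theorem 5.1 also gives $r\ge\sqrt n/C$ for every $s$. ∎

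## 7. Conclusion

For dynamic spectral risk with a finitely supported spectrum and a fixed horizon, a critic replaces much of nested simulation without loss of the accuracy guarantee. In regular environments, about $1/\varepsilon$ inner transitions go to checking the critic and about $\kappa^2/\varepsilon^2$ to correcting it. With continuous states and at least two periods, neither term can be removed in the worst case.

Three limitations remain. The constants and the powers of the logarithms in our proofs grow with the horizon, and we make no claim about practical running times. The cost bound measures the critic's error uniformly, so the optimal budget under a mean squared error bound is still open. Finally, the lower bound in Theorem 6.1 is sharp only up to factors $n^{o(1)}$, and classes with smoother cost densities may admit faster rates.
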